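# Identically Distributed Users in Federated Learning: The Wasserstein Rate Governs Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ users draws $m$ samples from the same distribution on $[0,1]^k$. If the Hessian of the loss is Lipschitz in the data, the users' heterogeneity is bounded by a Wasserstein distance, which has order $m^{-1/k}$ for $k\ge3$. At any fixed model, however, their gradients differ by only $O(m^{-1/2})$. We ask which rate determines the number of communication rounds. For smooth nonconvex losses and small $\epsilon$, we prove that $\tilde\Theta(m^{-1/k}/\epsilon)$ rounds are necessary and sufficient to reach squared gradient norm $\epsilon$. The lower bound holds in polynomial dimension, for all randomized algorithms with access to derivatives of every order, and for both the classical and the personalized objective. Up to a logarithm, it takes effect when $m^{-1/k}/\epsilon$ reaches the total sample size, and we give a faster algorithm below this threshold. The proof constructs a loss, fixed before the data are drawn, that forces an optimizer to disclose which user holds which samples.

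## 1 Introduction

Consider $n$ users connected to a server, where user $i$ has the loss $f_i(w)=\mathbb E_{z\sim p_i}[l(z;w)]$. The classical and personalized objectives are

$$
f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad F(w):=\frac1n\sum_{i=1}^n f_i\big(w-\alpha\nabla f_i(w)\big).\tag{1}
$$

Fallah, Mokhtari and Ozdaglar [1, Section 4.1] bound the dissimilarity of the $f_i$ by 1-Wasserstein distances between distributions. They then consider the case where every $p_i$ is the empirical measure of $m$ draws from one distribution, and infer dissimilarity $O(m^{-1/2})$. A footnote warns that this rate deteriorates with dimension. Indeed, for data in dimension $k\ge3$, the worst-case Wasserstein rate is $m^{-1/k}$ [2].

Does an algorithm have to pay this slower rate? There is good reason to hope not. The Wasserstein bound is attained by a test function chosen after seeing the data, whereas the loss is chosen beforehand. The models at which users strongly disagree therefore depend on the sample. An algorithm might avoid them by holding out data, adding noise, or rounding its iterates.

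We show that no such precaution works at high accuracy. Let $N=nm$, let $L$ be the smoothness, $\rho_{\mathcal Z}$ the Lipschitz constant of the Hessian in the data, and $\Delta$ the initial gap. Put

$$
\gamma:=\min\{L,\ \rho_{\mathcal Z}m^{-1/k}\},\qquad T:=\gamma\Delta/\epsilon.\tag{2}
$$

Once $T$ exceeds $N$ by a logarithmic factor, every algorithm with polynomially many queries needs $\tilde\Omega(T)$ rounds, for either objective in (1) (Theorem 4.6). Conversely,

$$
O\Big(1+T\min\big\{1,\ m^{-1/2}+\sqrt{T/N}\big\}\Big)\tag{3}
$$

rounds suffice for $f$ (Theorem 4.7). This determines both the high-accuracy rate and its onset, up to logarithms. For $k\ge\log_2m$, it follows that i.i.d. data can require nearly as many rounds as an arbitrary split.

**Related Work.** Similarity of local Hessians underlies DANE, DiSCO and statistical preconditioning [3–5]. For nonconvex losses, round bounds proportional to the Hessian dissimilarity appear in [6–8]. The lower bounds in [7–9] assign different pieces of a hard function to different users. Arjevani and Shamir [9] point out that their bounds do not apply to randomly partitioned data.

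The closest lower bound for random partitions is due to Lee, Lin, Ma and Yang [10]. For a class of first-order methods and $\mu$-strongly convex problems, it has order $\sqrt{L/(\mu m)}$ up to logarithms, and so retains the full $\sqrt m$ gain. Their algorithms need a supply of fresh samples. Jin, Karmarkar, Sidford and Wang [11] later showed that one random batch can be reused throughout a strongly convex optimization. Our result shows that without convexity the benefit of randomness runs out. We know of no earlier lower bound of this kind for i.i.d. data.

Losses that record the sample in the iterates have been used to make gradient descent overfit [12, 13]. Those constructions target a given algorithm. Here we need a record that no algorithm can erase, and the main new ingredient is a polyhedral gadget that provides one. We also use chains with randomly hidden directions [14, 15], a halving argument in the style of [16], and isolation by random weights [17]. Our algorithm combines the local subproblem of [3], the rotating active machine of [10], the SARAH estimator [18], and nearest-neighbor control variates [19].

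## 2 Federated Learning with Identically Distributed Users

The samples $z_1,\dots,z_N$ are drawn independently from a distribution $p$ on $\mathcal Z\subset[0,1]^k$, where $k\ge2$. Each user holds $m$ of them, and $f_i$ is its empirical loss. The loss $l:\mathcal Z\times\mathbb R^d\to\mathbb R$ is independent of the samples.

An algorithm runs for at most $K$ rounds and makes at most $Q$ queries in total. Within a round, each user adaptively queries pairs $(z,w)$, where $z$ is one of its own samples. It receives the value and all existing derivatives of $l(z;\cdot)$ at $w$. At the end of the round, users may exchange everything they know. Randomness, computation and message sizes are unrestricted. The model includes FedAvg, Per-FedAvg and their variants.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large universal constants. Numbered constants keep their values.

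## 3 Local Optimization with Anchors

In our algorithm the users take turns as *leader*. Partition the cube into cells of side at most $m^{-1/k}$, and let all users report their cell counts.

The leader calls its first $\lceil m/2\rceil$ samples *anchors*. For each $j\le N$, let $o_j$ be the center of the cell of $z_j$, and let $\tilde z_j$ be the anchor nearest to $o_j$. Define

$$
g=\frac1N\sum_j l(\tilde z_j;\cdot),\qquad r_j=l(z_j;\cdot)-l(\tilde z_j;\cdot),\qquad r=f-g,
$$

$$
\gamma_j=\min\big\{2L,\ \rho_{\mathcal Z}(m^{-1/k}+\|o_j-\tilde z_j\|_\infty)\big\}.
$$

The leader can evaluate $g$ from the counts, and it can evaluate $r_j$ for its own samples. Given $\Gamma>0$ and an integer $\tau\ge1$, call user $i$ *eligible* if its anchors give

$$
\frac1N\sum_j\gamma_j^2\le\Gamma^2,\qquad \frac1N\sum_{j\text{ held by users }1,\dots,i-1}\gamma_j\le\frac{\Gamma}{2\tau}.\tag{4}
$$

**Algorithm 1.** Start at $0$. The eligible users among $1,\dots,\lceil n/\tau\rceil$ lead in order. Each repeats the following epoch for as long as it has enough unused samples.

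1. At the current point $w_0$, collect $\nabla f(w_0)$ and set $v_0=\nabla r(w_0)$.
2. For $t=0,\dots,\tau-1$:
   - Starting at $w_t$, run gradient descent with stepsize $1/(L+4\Gamma)$ on
   $$\varphi_t(w)=g(w)+\langle v_t,w-w_t\rangle+2\Gamma\|w-w_t\|^2$$
   until $\|\nabla\varphi_t\|\le\sqrt\epsilon/10$. Call the result $w_{t+1}$.
   - If $t<\tau-1$, let $O$ index the leader's anchors and earlier batches. Let $U$ index its other samples and those of all later users. Take the next $4\tau$ local samples as a batch $\mathcal B$. With $\chi_j=\nabla r_j(w_{t+1})-\nabla r_j(w_t)$, set
   $$v_{t+1}=v_t+\frac1N\sum_{j\in O}\chi_j+\frac{|U|}{4\tau N}\sum_{j\in\mathcal B}\chi_j.$$
3. Broadcast $w_\tau$.

Stop after $S$ steps in total, and return one of the $S$ iterates uniformly at random.

Each epoch takes two rounds. When $\tau=1$, no batches are consumed, so one leader can continue indefinitely.

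## 4 Theoretical Results

**Definition 4.1.** A point $w$ is *$\epsilon$-stationary* for $F$ if $\|\nabla F(w)\|^2\le\epsilon$.

**Assumption 1.** For every $z$, the function $l(z;\cdot)$ is twice continuously differentiable, $\|\nabla^2l(z;w)\|\le L$ for all $w$, and $l(z;0)-\inf_w l(z;w)\le\Delta$.

**Assumption 2.** For all $z,z',w$, we have $\|\nabla^2l(z;w)-\nabla^2l(z';w)\|\le\rho_{\mathcal Z}\|z-z'\|_\infty$.

### 4.1 On Learning the Split inside the Loss

Let $P=2m$. Choose $P$ grid points of the cube at mutual distance at least $P^{-1/k}$, and let $p$ be uniform on them. We call these points *letters*. Let $S_i$ be the set of letters held by user $i$, and let $\hat p$ be the pooled empirical distribution.

To advance along our hard function, an algorithm must extend a word $a$ to a word $az$, using a sample $z$ from a prescribed set $A_a$. A word is *legal* if each of its letters obeys this rule. We call a word *$K$-writable* if it is a concatenation of $K$ possibly empty pieces, each of which uses letters from a single $S_i$.

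**Lemma 4.2.** *Let $n\ge2$, $m\ge C$, $M\ge CN$ and $K\le cM/\log n$.*

*(i) There are sets $A_a$ of size $\lceil0.45P\rceil$, independent of the data, such that no legal word of length $M$ is $K$-writable.*

*(ii) With probability at least $0.99$, every set $A$ of at least $0.45P$ letters has $\hat p(A)\ge1/60$.*

From now on, a word means a legal word of length at most $M$. We represent each word by a vector. When words of a given length first appear, their vectors differ only by tiny random tags, so a smooth loss can choose among them. A short chain of blocks then enlarges the tags until the loss can read the word and enforce the next set $A_a$.

**Parameters.** Let $\beta\le10^{-4}$ be the universal constant fixed in Lemma 4.3. Set

$$
\kappa=\frac{\beta}{2000},\quad \nu=\frac1{1080},\quad Q'=Q+1,\quad\theta=\frac1{20\sqrt{Q'}},\quad h=\frac{\theta}{10^4PMQ'^2}.
$$

Let $t_r=\theta^{10}h^2(1+\kappa/25)^r$, and let $J$ be the least index with $t_J\ge40/\theta$. Then $2\le J\le C\log(NQM)$. Finally, set

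$$
\zeta=\frac{c\,t_0^2}{Q't_J^2},\qquad \delta=\frac{\zeta}{t_J},\qquad d_0=\big\lceil Ct_J^2\zeta^{-2}M\log(NQ'MJ)\big\rceil.
$$

**Vectors.** The variable $x$ has blocks $x_{j,r}\in\mathbb R^{d_0}$, for $1\le j\le M$ and $0\le r\le J$. Draw independent $\mathcal N(0,I/d_0)$ vectors $e_{j,r}$ and $g_{a,r}$, where $a$ ranges over nonempty words, and put

$$u_{a,r}=e_{|a|,r}+t_r\,g_{a,r}.$$

Let $\mathcal G$ be the event that all inner products among the $e$'s and $g$'s are within $\zeta$ of those of an orthonormal family. Gaussian concentration and a union bound give $\Pr(\mathcal G)\ge0.99$. On $\mathcal G$,

$$
\big|\langle u_{a,r},u_{b,r}\rangle-1-t_r^2\mathbf 1[a=b]\big|\le0.01\qquad\text{whenever }|a|=|b|.\tag{5}
$$

Fix a smooth radial function $V\ge0$ with $\|\nabla^2V\|\le1$ and third derivative bounded by $C$. We require $V(x)=\|x\|^2/2$ for $\|x\|\le3$, and $3\le\|\nabla V\|\le4$ elsewhere. Write $\bar x_{j,r}=\nabla V(x_{j,r})$.

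**Enlarging the tags.** For $r<J$, define the polyhedron

$$
\mathcal P_{j,r}=\big\{(y,y'):\ \langle y,u_{a,r}\rangle+\langle y',u_{a,r+1}\rangle\le\kappa\ \text{ for all }|a|=j\big\}.
$$

With $\mathrm{hub}(s)=\int_0^s\min\{1,t/\kappa\}\,dt$, let

$$H_{j,r}(x)=\mathrm{hub}\Big(\mathrm{dist}\big((\bar x_{j,r},\bar x_{j,r+1}),\mathcal P_{j,r}\big)\Big).$$

**Reading a word.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\nu/2]$ and $1$ on $[\nu,\infty)$. For $|a|=j\ge1$, let $v_a=u_{a,J}/t_J$ and $y_a=\langle\bar x_{j,J},v_a\rangle$. Define

$$
E_{j,z}=\sum_{|a|=j,\ z\in A_a}(y_a-\theta)_+^2,\qquad\omega_{j,z}=\psi(E_{j,z}).
$$

**Extending a word.** Draw independent offsets $\xi_{az}$ uniformly from $[0,\theta/4]$. For fixed $j$ and $z$, give each word $a$ with $|a|=j$ and $z\in A_a$ the score $\pi_a=y_a+\xi_{az}$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $b$ ranging over the same words, set

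$$
\tilde q_{az}=\prod_b\chi\Big(\frac{\pi_a-\pi_b}{h}\Big),\qquad q_{az}=\frac{\tilde q_{az}}{\sum_b\tilde q_{bz}}.
$$

The denominator is at least $1$. The *window* consists of the words whose score is at least the maximum minus $h$. Deleting words outside the window leaves $q$ unchanged in a neighborhood of $x$. For $j=0$, set $\omega_{0,z}=\mathbf 1[z\in A_\emptyset]$ and $q_z=1$.

For $0\le j<M$, define

$$
G_j=1-\psi\Big(\sum_{j'>j}\psi\big(3\|\bar x_{j',J}\|^2\big)\Big),\qquad
D_{j,z}=G_j\,\omega_{j,z}\Big\langle\bar x_{j+1,0},\sum_a q_{az}u_{az,0}\Big\rangle .
$$

The basic loss is

$$
l^0(z;x)=\sum_{j,r}V(x_{j,r})-\sum_{j,\ r<J}H_{j,r}(x)-\beta\sum_jD_{j,z}(x).\tag{6}
$$

Let $f^0$ be its average over the pooled sample. The algorithm queries $l^1(z;\cdot)$, the convolution of $l^0(z;\cdot)$ with a smooth probability density supported in the ball of radius $\delta$.

### 4.2 Round Complexity

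We first record that the construction is smooth with universal constants.

**Lemma 4.3.** *On $\mathcal G$, we have $\|\nabla\sum_jD_{j,z}\|\le C_1$, where $C_1\ge1$ does not depend on $\beta$. Fix $\beta=10^{-4}/C_1$. Then $\nabla l^0(z;\cdot)$ is $C_2$-Lipschitz for some $C_2\ge1$. Moreover, $l^0(z;0)=0$, $l^0\ge-7MJ$ and $\|\nabla l^0\|\le C\sqrt{MJ}$.*

For a set $\mathcal K$ of words, the *$\mathcal K$-restriction* of a term in (6) is obtained by keeping only indices $a,b\in\mathcal K$ in the polyhedra, in $E_{j,z}$ and in $q$. Empty sums are zero. The next lemma says that a stationary point cannot be built from a few short words.

**Lemma 4.4.** *Suppose that $\mathcal G$ and the event of Lemma 4.2(ii) hold. Let $\mathcal K$ contain at most $Q'$ words of each length, and none of length $M$. If every $H_{j,r}$ agrees with its $\mathcal K$-restriction near $x$, then $\|\nabla f^0(x)\|>\kappa$.*

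An algorithm, in turn, can only use the words that it has written.

**Lemma 4.5.** *Run any algorithm with $K$ rounds and $Q$ queries on $l^1$. The following holds on $\mathcal G$, outside an event of probability $0.02$. There is a set $\mathcal K$ of $K$-writable words, at most $Q'$ of each length, such that every $H_{j,r}$ agrees with its $\mathcal K$-restriction near the output.*

These lemmas yield our main result.

**Theorem 4.6.** *Let $n\ge2$, $m\ge C$, $Q\ge1$ and $\Lambda=\log(NQ(1+T))$, and suppose that $T\ge CN\Lambda$. There are a distribution $p$ and a random loss in dimension $d\le(NQT)^C$, independent of the data and satisfying Assumptions 1 and 2, with the following property. Consider any algorithm with at most $Q$ queries and*

$$
K\le\frac{c\,T}{\Lambda\log n}
$$

*rounds. With probability at least $0.9$, its output $\hat w$ satisfies $\|\nabla F(\hat w)\|^2>\epsilon$ for every $\alpha\in[0,1/L]$.*

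*The loss is infinitely differentiable in $w$. It satisfies $\|\nabla l\|\le C\sqrt{\gamma\Delta}$ and $\|\nabla l(z;w)-\nabla l(z';w)\|\le C\sqrt\epsilon$ for all $z,z',w$.*

By averaging, every algorithm fails on some fixed loss. The last bound also shows that the gradient is Lipschitz in the data, with constant $C\sqrt\epsilon\,m^{1/k}\le C\sqrt{L\Delta}$. Hence both data-Lipschitz conditions of [1] hold with constants independent of $m$ and $\epsilon$.

**Theorem 4.7.** *Under Assumptions 1 and 2, Algorithm 1 with suitable $\Gamma,\tau,S$ finds an $\epsilon$-stationary point of $f$ with probability at least $2/3$. Its number of rounds is bounded by (3), and it needs at most $Q_0=CN^2(1+L\Delta/\epsilon)$ gradient queries.*

**Corollary 4.8.** *Let $n\ge2$ and $m\ge C$, and allow $Q_0$ queries, or any fixed larger power of $Q_0$. If $T\ge CN\Lambda$, the minimax number of rounds for finding an $\epsilon$-stationary point of $f$ with probability $2/3$ is*

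$$
\tilde\Theta\Big(\frac{\min\{L,\rho_{\mathcal Z}m^{-1/k}\}\,\Delta}{\epsilon}\Big).
$$

*If instead $m,T\to\infty$ with $T=o(N)$, it is $o(T)$.*

To interpret this result, consider three cases. For $k=2$, the factor $m^{-1/2}$ is correct at high accuracy. For fixed $k\ge3$, no algorithm attains it. For $k\ge\log_2m$ and $\rho_{\mathcal Z}=2L$, we have $\gamma=L$, so distributed gradient descent is optimal up to logarithms, even for two i.i.d. users.

**Remark 4.9.** The Lipschitz constant of the Hessian in $w$, called $\rho$ in [1], is finite in our construction but grows with $N$, $Q$ and $T$. We make no claim for fixed $\rho$. The guarantee of [1] does not involve $\rho$ when $\alpha=0$. Our lower bound covers every $\alpha\le1/L$, whereas the matching upper bound concerns $\alpha=0$. We also do not claim that (3) is optimal for $T\ll N$.

## 5 Conclusion

We asked whether the dimension dependence of Wasserstein heterogeneity is a real cost for identically distributed users. For smooth nonconvex losses, it determines the number of rounds once that number exceeds the total sample size, up to logarithms. Before that point, unused samples allow faster progress. The exact rate in this earlier regime remains open.

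# Appendix

## A Intermediate Notes

Assume $\mathcal G$ throughout this section.

**Cones.** Let $\mathcal C_{j,r}$ be the cone generated by the vectors $u_{a,r}$ with $|a|=j$. By (5), any two of its elements have nonnegative inner product. Hence a sum of its elements is at least as long as each summand. For coefficients $p_a\ge0$, (5) also gives

$$
0.99\le\frac{\|\sum_ap_au_{a,r}\|^2}{\|p\|_1^2+t_r^2\|p\|_2^2}\le1.01.\tag{7}
$$

Consequently, $W=\sum_ap_a(u_{a,r},u_{a,r+1})$ satisfies

$$
\|p\|_1\le\|W\|,\qquad\text{and each component of }W\text{ has norm at least }\|W\|/2.\tag{8}
$$

**Projections.** Let $Y$ be the projection of $X$ onto $\mathcal P_{j,r}$, or onto one of its restrictions. The gradient of $\mathrm{hub}\circ\mathrm{dist}$ at $X$ is

$$\frac{X-Y}{\max\{\kappa,\|X-Y\|\}}.$$

It is $1/\kappa$-Lipschitz and has norm at most $1$. The norm equals $1$ when $\|X-Y\|\ge\kappa$. Since $X-Y$ lies in the normal cone at $Y$, the gradient has the form $W$ above, using only words that define the polyhedron.

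**Last blocks.** By (5), the Gram matrix of at most $t_J^2/4$ vectors $v_a$ with a common $|a|$ has its eigenvalues in $[1/2,3/2]$. If $s\le t_J^2/4$ words of length $j$ have $y_a\ge\theta/2$, then $s\theta^2/4\le\frac32\|\bar x_{j,J}\|^2\le24$. Since $t_J^2/4\ge400/\theta^2$, we conclude that

$$
\#\{a:\ |a|=j,\ y_a\ge\theta/2\}\le96/\theta^2.\tag{9}
$$

## B Proof of Lemma 4.2

(i) Let $\mathcal W$ be the set of all strings of length $M$ that are $K$-writable for some sets $S_1,\dots,S_n$ of size at most $m$. Choosing the sets, the breakpoints, the users and the letters gives

$$
|\mathcal W|\le4^N\binom{M+K}{K}n^Km^M<(1.1m)^M,
$$

where the last step uses $M\ge CN$ and $K\le cM/\log n$.

Let $W(a)$ count the members of $\mathcal W$ with prefix $a$. Let $A_a$ consist of the $\lceil0.45P\rceil$ letters $z$ with smallest $W(az)$. For $z\in A_a$, at least $P-|A_a|+1\ge1.1m$ letters $z'$ satisfy $W(az')\ge W(az)$. Thus $W(az)\le W(a)/(1.1m)$. A legal word $a$ of length $M$ therefore has $W(a)<1$, so it is not in $\mathcal W$.

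(ii) Form $\lfloor n/2\rfloor$ disjoint groups of $P$ samples. The expected number of distinct letters in a group is at least $0.63P$. By McDiarmid's inequality, this number is below $0.6P$ with probability at most $e^{-0.0018P}$. By Markov's inequality, with probability at least $0.99$, at least half of the groups contain $0.6P$ or more letters. Each such group has at least $0.05P$ samples in $A$. Hence $\hat p(A)\ge0.05\lfloor n/2\rfloor/n\ge1/60$. ∎

## C Proof of Lemma 4.3

The map $x\mapsto\bar x$ has bounded first and second derivatives. It therefore suffices to bound the factors of $D_{j,z}$ as functions of blocks of norm at most $4$.

*The factor $\omega$.* By (9) and the Gram bound,

$$E_{j,z}\le\tfrac32\|\bar x_{j,J}\|^2,$$

and $\nabla E_{j,z}$ is bounded by $C$ and is $3$-Lipschitz. So $\omega_{j,z}$ has a gradient that is bounded and Lipschitz with universal constants.

*The selected vector.* Where $E_{j,z}>0$, the top score exceeds $\theta$. Every word in the window then has $y_a\ge\theta-h-\theta/4\ge\theta/2$. By (9), $q$ locally involves at most $s=96/\theta^2$ words. The product and quotient rules bound the first two derivatives of $\sum_aq_{az}g_{az,0}$ by $Cs^5/h^2\le C/t_0$. Thus

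$$\sum_aq_{az}u_{az,0}=e_{j+1,0}+t_0\sum_aq_{az}g_{az,0}$$

and its first two derivatives are bounded by $C$ on a neighborhood of the support of $\omega_{j,z}$.

*The factor $G$.* Let $\Sigma$ be the inner sum in $G_j$. Its Hessian is block diagonal and bounded by $C$. Since $\psi\ge0$ and $\psi''$ is bounded, we have $(\psi')^2\le C\psi$, and so $\|\nabla\Sigma\|^2\le C\Sigma$. As $G_j$ vanishes for $\Sigma\ge\nu$, its first two derivatives are bounded by $C$.

It follows that each $D_{j,z}$ has a bounded, $C$-Lipschitz gradient.

If $\omega_{j,z}>0$ with $j\ge1$, then $3\|\bar x_{j,J}\|^2>\nu$, and so $G_{j'}=0$ for all $j'<j$. The sets $\{G_j\omega_{j,z}>0\}$ are therefore disjoint. Outside its own set, $D_{j,z}$ and its gradient vanish, because $G_j\omega_{j,z}$ is nonnegative and differentiable. Hence at most one term contributes at any point, and $\sum_jD_{j,z}$ also has a bounded, $C$-Lipschitz gradient. None of these bounds involves $\beta$.

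Finally, each block enters one $V$ term and at most two $H$ terms. We have $0\le H_{j,r}\le6$ and $|\beta\sum_jD_{j,z}|\le1$, and every term vanishes at $0$. The remaining claims follow. ∎

## D Proof of Lemma 4.4

Suppose that $\|\nabla f^0(x)\|\le\kappa$. Differentiating (6) in one block gives $\|\nabla V(x_{j,r})\|\le\kappa+2+10^{-4}<3$. So $\bar x=x$ in a neighborhood of the point.

Let $c_{j,r}$ be the sum of the gradients, in block $(j,r)$, of the adjacent $H$ terms. When $r=0$, add the gradient of $\beta\,\mathbb E_{z\sim\hat p}D_{j-1,z}$ in that block. Every summand lies in $\mathcal C_{j,r}$. The $D$ terms involve only blocks with $r\in\{0,J\}$, so

$$
\|x_{j,r}-c_{j,r}\|\le\kappa\quad(r<J),\qquad\|x_{j,J}-c_{j,J}\|\le2\cdot10^{-4}.\tag{10}
$$

**Claim.** Let $\varepsilon_1$ bound the errors in (10) for blocks $(j,r)$ and $(j,r+1)$. If one of $c_{j,r},c_{j,r+1}$ has norm $s\ge4(\kappa+\varepsilon_1)$, then both have norm at least $1/2$.

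To prove this, write that vector as a combination with coefficients $p_a\ge0$, and form $W$ as in (8). Then $\|W\|\le2s$. For $X=(x_{j,r},x_{j,r+1})$ and every $Y\in\mathcal P_{j,r}$,

$$
\langle X,W\rangle\ge s^2-2\varepsilon_1\|W\|,\qquad\langle Y,W\rangle\le\kappa\|p\|_1\le\kappa\|W\|.
$$

Hence $\mathrm{dist}(X,\mathcal P_{j,r})\ge s/2-2\varepsilon_1-\kappa\ge\kappa$, and $\|\nabla H_{j,r}\|=1$. By (8), both components of this gradient have norm at least $1/2$. They are summands of $c_{j,r}$ and $c_{j,r+1}$, which proves the claim.

Let $j$ be the largest index with $\|x_{j,J}\|^2>\nu/6$, or let $j=0$ if there is none. Then $G_j=1$. We show that

$$j<M\qquad\text{and}\qquad\mathbb E_{z\sim\hat p}\,\omega_{j,z}\ge1/120.\tag{11}$$

For $j=0$, this follows from Lemma 4.2(ii). For $j\ge1$, (10) gives $\|c_{j,J}\|\ge0.011$, and the claim improves this to $1/2$. By hypothesis, $c_{j,J}=\sum_ap_av_a$ with $p\ge0$ supported on $\mathcal K$. In particular, $j<M$.

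The support of $p$ has at most $Q'\le t_J^2/4$ words, so the Gram bound gives $\|p\|_2\ge1/\sqrt6$. Also, $\langle c_{j,J},v_a\rangle\ge p_a$ by (5). Put $E=\sum_{|a|=j}(y_a-\theta)_+^2$. The triangle inequality on the support of $p$ yields

$$
\sqrt E\ge\frac1{\sqrt6}-\sqrt{3/2}\cdot2\cdot10^{-4}-\theta\sqrt{Q'}\ge\frac13 .
$$

Now $0\le E_{j,z}\le E$, and $\mathbb E_{z\sim\hat p}E_{j,z}\ge E/60$ by Lemma 4.2(ii). So at least a $1/120$ fraction of the samples have $E_{j,z}\ge E/120\ge\nu$. These samples have $\omega_{j,z}=1$, which proves (11).

By (7) and (11), $\|c_{j+1,0}\|\ge0.99\beta/120\ge8\kappa$. Since $J\ge2$, the claim applies to the first pair of blocks with $\varepsilon_1=\kappa$, and then to each later pair. It gives $\|c_{j+1,J}\|\ge1/2$, which contradicts the choice of $j$. ∎

## E Proof of Lemma 4.5

Fix the data and the algorithm's random seed. Treat the output as one more query, made in round $K+1$, so that there are at most $Q'$ queries.

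**An ideal run.** The *past* of a query consists of all queries in earlier rounds, together with the same user's earlier queries in the current round. Its *known set* $\mathcal K$ consists of the empty word and the words revealed in its past.

In the ideal run, a query $(z,x)$ is answered using the convolution of the $\mathcal K$-restriction of $l^0(z;\cdot)$. For $a\in\mathcal K$ with $|a|<M$ and $z\in A_a$, the query *reveals* $az$ if $a$ is empty or belongs to the restricted window at some point within distance $\delta$ of $x$.

Given the offsets, the set of revealed words depends only on the vectors $u$ of known words. The answer depends only on those of known and revealed words. A user appends only its own letters, so every word revealed in the first $K$ rounds is $K$-writable.

**Step 1: few words are revealed.** Fix vectors satisfying $\mathcal G$. Order the queries by round, then user, then time. Call a query *bad* if it reveals two words of the same length that have never been revealed before.

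Fix a word $az$ and all offsets except $\xi_{az}$. Compare the run with the reference run in which $\xi_{az}=0$. The two issue the same queries up to and including the first query that reveals $az$. Indeed, before that query, $a$ lies outside the relevant windows in both runs.

Scores change by at most $1.1\delta\le h/2$ within distance $\delta$. If that query also reveals another word of the same length, the score of $a$ at the query point must be within $2h$ of the best other score. Each query of the reference run allows this only for $\xi_{az}$ in an interval of length $4h$. The conditional probability is therefore at most $16Q'h/\theta$.

Let $B_a$ be the event that $a$ is empty or is revealed before any bad query. It does not depend on $\xi_{az}$, and $\sum_a\mathbf 1[B_a]\le1+MQ'$. Considering the first bad query gives

$$
\Pr(\text{some query is bad})\le P(1+MQ')\cdot\frac{16Q'h}{\theta}\le0.01.
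$$

If no query is bad, at most $Q'$ words of each length are revealed.

**Step 2: the unpredictable part of an unknown vector is small.** Now fix the offsets instead, and do not condition on $\mathcal G$. Fix a round, a user, a query position and a set $\mathcal K$. By induction over the past, the event that this query exists and has known set $\mathcal K$ is determined by $(u_{a,r})_{a\in\mathcal K,\,r\le J}$. On that event, so is the query point $x$.

Suppose that $\mathcal K$ has $s$ words of length $j\ge1$. Let $\bar u_r$ be the mean of their vectors $u_{a,r}$, with $\bar u_r=0$ if $s=0$. For $b\notin\mathcal K$ of length $j$, Gaussian regression gives

$$
u_{b,r}=\lambda_r\bar u_r+\tilde u_{b,r},\qquad\lambda_r=\frac{s}{s+t_r^2}.
$$

Here $\tilde u_{b,r}$ is independent of the known vectors. It is a centered isotropic Gaussian with coordinate variance at most $(1+t_J^2)/d_0$.

Let $Y=(Y_1,Y_2)$ be the projection of $(\bar x_{j,r},\bar x_{j,r+1})$ onto the restricted polyhedron. It is determined by the known vectors. Since the polyhedron contains $0$, we have $\|Y\|\le6$. Each inequality in

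$$
|\langle Y_1,\tilde u_{b,r}\rangle|\le\zeta,\qquad|\langle Y_2,\tilde u_{b,r+1}\rangle|\le\zeta,\qquad|\langle\bar x_{j,J},\tilde u_{b,J}\rangle|\le\zeta\tag{12}
$$

therefore fails with conditional probability at most $2\exp(-d_0\zeta^2/(144t_J^2))$.

Average over $\mathcal K$. Then take a union bound over at most $(K+1)nQ'$ query positions, $2P^M$ words and $J$ indices. Since $K\le M$, the choice of $d_0$ ensures that (12) holds throughout the run with probability at least $0.99$.

**Step 3: unknown words have no effect.** Assume $\mathcal G$ and the conclusions of Steps 1 and 2. By (7), $\lambda_r\|\bar u_r\|\le1.01$. A direct calculation gives

$$
0\le\lambda_r-\lambda_{r+1}=\lambda_r(1-\lambda_{r+1})\Big(1-\frac{t_r^2}{t_{r+1}^2}\Big)\le\frac{2\kappa}{25}\lambda_r(1-\lambda_{r+1}).
$$

Averaging the known constraints gives $\langle Y_1,\bar u_r\rangle+\langle Y_2,\bar u_{r+1}\rangle\le\kappa$. Hence, for every unknown $b$,

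$$
\begin{aligned}
\langle Y_1,u_{b,r}\rangle+\langle Y_2,u_{b,r+1}\rangle
&\le\lambda_{r+1}\kappa+6(\lambda_r-\lambda_{r+1})\|\bar u_r\|+2\zeta\\
&\le\kappa-\frac\kappa2(1-\lambda_{r+1})+2\zeta\\
&<\kappa-2\zeta .
\end{aligned}
$$

The last step uses $1-\lambda_{r+1}\ge t_0^2/(2Q')$ and the choice of $\zeta$.

Moving $x$ by at most $\delta$ moves $Y$ by at most $\delta$, and changes the left side by at most $2t_J\delta=2\zeta$. Throughout that ball, the restricted projection therefore lies in the full polyhedron, and so it equals the full projection. Thus $H_{j,r}$ agrees with its restriction on the ball.

On the same ball, (12) gives

$$y_b\le\frac{4.04+\zeta}{t_J}+1.1\delta<\frac\theta2.$$

So $b$ does not contribute to $E_{j,z}$. Where $E_{j,z}>0$, the top score exceeds $\theta$, while the score of $b$ is below $3\theta/4$. Hence $b$ is outside the window, and $D_{j,z}$ also agrees with its restriction.

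Every ideal answer is therefore the true answer, and the two runs coincide. The known set of the final query has the required properties. ∎

## F Proof of Theorem 4.6

Take $M=\lfloor cT/\Lambda\rfloor$. The hypotheses of Lemma 4.2 hold. Since $J\le C\Lambda$, the product $MJ$ is at most a small constant times $T$. The dimension $M(J+1)d_0$ is at most $(NQT)^C$.

Draw the loss conditionally on $\mathcal G$. By Lemmas 4.2, 4.4 and 4.5, with probability at least $1-0.03/0.99>0.9$, the output $\hat x$ satisfies $\|\nabla f^0(\hat x)\|>\kappa$.

Let $f_i^1,f^1,F^1$ be the objectives associated with $l^1$, with adaptation step $\alpha'$. Convolution changes gradients by at most $C_2\delta\le\kappa/4$. Hence $\|\nabla f^1(\hat x)\|>3\kappa/4$. Only the $D$ terms depend on the data, so

$$\|\nabla l^1(z;x)-\nabla l^1(z';x)\|\le2\beta C_1\le1.$$

The gradient of the $i$-th summand of $F^1$ is

$$\big(I-\alpha'\nabla^2f_i^1(x)\big)\nabla f_i^1\big(x-\alpha'\nabla f_i^1(x)\big).$$

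For $\alpha'\le\kappa/(24C_2)$, it differs from $\nabla f_i^1(x)$ by at most

$$3\alpha'C_2\|\nabla f_i^1(x)\|\le\frac\kappa8\big(\|\nabla f^1(x)\|+1\big).$$

It follows that $\|\nabla F^1(\hat x)\|>\frac78\cdot\frac{3\kappa}4-\frac\kappa8>\frac\kappa2$.

It remains to rescale. Put

$$
\gamma'=\frac{\kappa\gamma}{24C_2},\qquad R=\frac{2\sqrt\epsilon}{\kappa\gamma'},\qquad l(z;w)=\gamma'R^2\,l^1(z;w/R).
$$

Queries to $l$ and $l^1$ simulate each other. A step $\alpha\le1/L$ corresponds to $\alpha'=\alpha\gamma'\le\kappa/(24C_2)$. Therefore $\|\nabla F(\hat w)\|>\gamma'R\kappa/2=\sqrt\epsilon$.

The gap of $l(z;\cdot)$ is at most $8MJ\gamma'R^2\le CMJ\epsilon/\gamma\le\Delta$. Its Hessian has norm at most $\gamma'C_2\le\gamma/4$. This gives Assumption 1. Distinct letters are at distance at least $m^{-1/k}/2$, and their Hessians differ by at most $\gamma/2\le\rho_{\mathcal Z}m^{-1/k}/2$. This gives Assumption 2. The two gradient bounds follow by multiplying those for $l^1$ by $\gamma'R=2\sqrt\epsilon/\kappa$. ∎

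## G Proof of Theorem 4.7

**Enough leaders are eligible.** We use a packing argument from [20]. Given $s\ge2$ points of the cube with nearest-neighbor distances $d_1,\dots,d_s$, the open cubes of side $d_j$ centered at the points are disjoint. They lie in a cube of side $2$, so $\sum_jd_j^k\le2^k$. Since $k\ge2$, we obtain $\frac1s\sum_jd_j^2\le4s^{-2/k}$.

By exchangeability, the expected squared distance from any sample to a user's anchors is at most $Cm^{-2/k}$. Hence $\mathbb E\gamma_j^2\le C\gamma^2$.

Set $\Gamma=C_3\gamma$ with $C_3$ large. Every candidate leader $i$ has $(i-1)/n\le1/\tau$. By Markov's inequality, it violates (4) with probability at most $1/20$. So with probability at least $0.9$, at least half of the candidates are eligible.

Choose

$$\tau=\max\Big\{1,\ \big\lfloor c\min\{\sqrt m,\sqrt{N/T}\}\big\rfloor\Big\},$$

and let $S$ be the least multiple of $\tau$ that is at least $10^4C_3T$. If $\tau=1$, one eligible leader suffices. Otherwise each eligible leader can run at least $m/(16\tau^2)$ epochs. Half of the candidates then supply at least $N/(32\tau^2)\ge T/(32c^2)$ steps in whole epochs. For small $c$, this reaches $S$. The number of rounds is $O(1+S/\tau)$, which is (3).

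**Estimation error.** Condition on the unordered pooled sample, and expose the samples in their assigned order. The iterates depend on unexposed samples only through pooled quantities. Thus each new batch is a uniformly random subset of $U$, given the past.

Within an epoch, write $d_t=w_{t+1}-w_t$ and $e_t=v_t-\nabla r(w_t)$, so that $e_0=0$. By Assumptions 1 and 2, $\nabla r_j$ is $\gamma_j$-Lipschitz. By (4), the increment $e_{t+1}-e_t$ is the sum of two terms:

- a martingale difference with conditional second moment at most $\Gamma^2\|d_t\|^2/(4\tau)$;
- the omitted contribution of earlier users, whose norm is at most $\Gamma\|d_t\|/(2\tau)$.

Conditionally on the start of the epoch, this gives $\mathbb E\|e_t\|^2\le(\Gamma^2/\tau)\sum_{s<t}\mathbb E\|d_s\|^2$. Summing over the epoch,

$$
\sum_t\mathbb E\|e_t\|^2\le\Gamma^2\sum_t\mathbb E\|d_t\|^2.\tag{13}
$$

**Descent.** Let $a_t=\varphi_t(w_t)-\varphi_t(w_{t+1})\ge0$. By (4), $\nabla r$ is $\Gamma$-Lipschitz, so

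$$
\begin{aligned}
f(w_{t+1})&\le f(w_t)-a_t-\tfrac32\Gamma\|d_t\|^2+\|e_t\|\|d_t\|\\
&\le f(w_t)-a_t-\Gamma\|d_t\|^2+\frac{\|e_t\|^2}{2\Gamma}.
\end{aligned}
$$

Whether an epoch is executed is determined at its start. We may therefore sum over all executed steps and use (13), obtaining

$$
\mathbb E\sum_t\Big(a_t+\frac\Gamma2\|d_t\|^2\Big)\le\Delta.\tag{14}
$$

The local stopping rule gives $\|\nabla f(w_{t+1})\|\le\sqrt\epsilon/10+5\Gamma\|d_t\|+\|e_t\|$. By (13) and (14),

$$
\mathbb E\sum_t\|\nabla f(w_{t+1})\|^2\le0.03S\epsilon+156\Gamma\Delta\le0.05S\epsilon.
$$

So the probability that all $S$ steps are executed and the output is not $\epsilon$-stationary is at most $0.05$.

**Queries.** Each local gradient step lowers $\varphi_t$ by at least $c\epsilon/L$. By (14), the expected number of these steps is at most $CL\Delta/\epsilon$. The expected number of queries is thus at most $CN(S+L\Delta/\epsilon)$, where $S\le\sqrt m+CT$. By Markov's inequality, aborting after $Q_0$ queries adds at most $0.01$ to the failure probability. The total failure probability is at most $0.1+0.05+0.01<1/3$. ∎
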